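# On-Line Learning of DNF with Boolean Kernels and Other Low-Rank Hypotheses Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Khardon, Roth and Servedio showed that two standard ways of learning DNF over the space of all conjunctions fail: kernel Perceptron makes exponentially many mistakes, and Winnow is #P-hard to simulate. We show that the conflict between efficiency and convergence persists for every update rule. Unless NP = RP, no polynomial time on-line algorithm learns monotone DNF with polynomially many mistakes by predicting with kernel expansions of polynomial length. The algorithm may choose any support vectors, any real coefficients and any kernels that treat the variables symmetrically, and may revise these choices after every mistake.

The theorem holds for all hypotheses that are signs of functions of polynomial tensor rank over some balanced three-way partition of the variables. These include polynomial-size radial basis networks, weighted oblivious read-once branching programs, and depth-two networks with small integer first-layer weights, arbitrary activations and arbitrary output weights. No margin is assumed. The complexity assumption is the weakest possible: if NP = RP, a sampled form of Winnow is such an algorithm.

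## 1. Introduction

A formula in Disjunctive Normal Form (DNF) becomes a linear threshold function once every conjunction is made a feature. There are exponentially many conjunctions, so an efficient learner must keep its weight vector in compressed form. The best known form is a *kernel expansion*

$$p(x)=\sum_j \alpha_j K(v_j,x)-\theta ,$$

where $K(v,x)$ counts the conjunctions, of whatever kind is allowed, that hold on both $v$ and $x$.

Khardon, Roth, and Servedio (2005) gave four such kernels and examined two algorithms. Perceptron maintains a kernel expansion, but with the monotone kernel it can make $2^{\Omega(n)}$ mistakes on a single conjunction. Winnow makes polynomially many mistakes, but computing its predictions is #P-hard.

Both proofs follow one update rule step by step. Yet the speed of kernel Perceptron comes from the form of its hypothesis, and a different algorithm could keep that form while converging faster. It might solve an optimization problem for the coefficients, invent support vectors that never occurred as examples, or tune the kernel to the data. This paper shows that no such algorithm exists unless NP = RP.

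### 1.1 Background: On-Line Learning with Low-Rank Hypotheses

We use the mistake bound model of Littlestone (1988). In each trial the learner sees $x\in\{0,1\}^n$, predicts a label in $\{-1,1\}$, and then receives the true label. A real function $p$ serves as a hypothesis by predicting $1$ exactly when $p(x)\ge 0$. Logarithms are base 2.

**Definition 1** *Let $X_1,X_2,X_3$ partition the variables, and let $x^\ell$ be the restriction of $x$ to $X_\ell$. A function $p:\{0,1\}^n\to\mathbb R$ has* rank at most $R$ over this partition *if*

$$p(x)=\sum_{j=1}^R a_j(x^1)\,b_j(x^2)\,c_j(x^3)$$

*for some real functions $a_j,b_j,c_j$. It has* rank at most $R$ *if this holds for some partition whose parts each have at least $n/4$ variables.*

The functions $a_j,b_j,c_j$ are unrestricted in both magnitude and complexity. Section 2 shows that short kernel expansions have polynomial rank.

**Definition 2** *A* low-rank learner *for monotone DNF is a possibly randomized on-line algorithm that is given $n$ and $s$ and has the following properties.*

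1. *Its $k$-th trial takes $\mathrm{poly}(n,s,k)$ time.*
2. *For every history with $M$ mistakes and every setting of its random bits, its next prediction, as a function of the next example, is given by a hypothesis of rank $\mathrm{poly}(n,s,M)$.*
3. *On every sequence labeled by a monotone DNF with at most $s$ terms, it makes $\mathrm{poly}(n,s)$ mistakes with probability at least $2/3$.*

The learner need not write its hypothesis in low-rank form. A deterministic algorithm whose rank grows polynomially with the number of trials is also covered, since it can be made to forget the trials on which it was right.

### 1.2 Our Results

The main construction produces data on which every low-rank hypothesis errs noticeably, but which is NP-hard to tell apart from data labeled by a small DNF.

**Result 1:** (see Theorem 10) Fix $c\ge1$ and $0<\gamma\le1$. Given a sampler for a distribution of labeled examples, it is NP-hard to distinguish the following cases.

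- Some monotone DNF with at most $n^\gamma$ terms has error at most $n^{-c}$.
- For every $R\le n^c$, every hypothesis of rank at most $R$ has error at least $n^{-\gamma}R^{-3}$.

**Result 2:** (see Theorem 11) Unless NP = RP, monotone DNF has no low-rank learner. This holds even for targets with $n^\gamma$ terms. A more limited statement holds in the Probably Approximately Correct (PAC) model (Theorem 12).

Angluin (1990) proved unconditionally that DNF hypotheses do not suffice for efficient on-line learning of DNF. Khardon et al. (2005) point out that her theorem does not reach thresholds of conjunctions. Our last result shows that an unconditional theorem for these hypotheses would separate NP from RP.

**Result 3:** (see Theorem 13) If NP = RP, then there is a low-rank learner with mistake bound $O(sn)$. Hence a low-rank learner exists if and only if NP = RP.

The closest earlier results concern other hypothesis classes. Alekhnovich, Braverman, Feldman, Klivans, and Pitassi (2008) proved that learning DNF by an OR of halfspaces is NP-hard. Ghoshal and Saket (2021), extending Khot and Saket (2008), proved that weakly learning 2-term DNF by any function of constantly many halfspaces is NP-hard. These theorems hold in the PAC model and allow halfspaces with arbitrary weights, so they are incomparable with ours. They do not apply to signed combinations of polynomially many units, which is what a kernel method produces. Hirahara (2022) proved NP-hardness for arbitrary programs as hypotheses, provided their size is within a subpolynomial factor of the target's.

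Hardness of learning DNF with no restriction on the hypothesis is known under average-case or cryptographic assumptions (Daniely & Shalev-Shwartz, 2016; Daniely & Vardi, 2021; Vardi, 2026). There are obstacles to basing it on NP-hardness (Applebaum, Barak, & Xiao, 2008). Unconditional bounds are known for the maximum margin algorithm (Khardon & Servedio, 2005) and for low-dimensional feature spaces fixed in advance (Razborov & Sherstov, 2010). These do not constrain a learner that selects its features freely.

Our reduction runs logarithmically many copies of the three-query test of Håstad (2001), and we use his method of decoding Fourier coefficients. Queries are written as Boolean examples in the manner of Daniely and Shalev-Shwartz (2016) and Daniely and Vardi (2021).

Fourier analysis controls only bounded functions, whereas a low-rank hypothesis may depend on arbitrarily delicate cancellations. We make it bounded with the theorem of Forster (2002), but must then show that it is not negligibly small on the test distribution. Razborov and Sherstov (2010) handle the corresponding step through a pointwise lower bound on most of their distribution. No adequate bound of that kind holds here. Instead we erase a few copies of the test and extrapolate to the case in which all copies are erased.

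## 2. Kernel Hypotheses with Small Rank

Call a kernel on $\{0,1\}^n$ *permutation invariant* if applying the same permutation of coordinates to both arguments leaves its value unchanged. All four kernels of Khardon et al. (2005) have this property, including those for conjunctions of bounded size. So does every kernel that depends only on inner products and norms.

**Theorem 3** *The following rank bounds hold over every partition.*

1. *A product $\prod_i h_i(x_i)$ has rank at most $1$. Examples are conjunctions, parities, and Gaussians with any real center and bandwidth.*
2. *If $K$ is permutation invariant and $v\in\{0,1\}^n$, then $K(v,\cdot)$ has rank at most $(n+1)^4$.*
3. *For real $v$ and $b$, the function $(b+v\cdot x)^k$ has rank at most $(k+1)^2$.*
4. *For $v\in\mathbb Z^n$ and any $\psi:\mathbb Z\to\mathbb R$, the function $\psi(v\cdot x)$ has rank at most $(\|v\|_1+1)^2$.*

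*Moreover, for $n\ge8$, any ordering $i_1,\dots,i_n$ of the variables and any real $D\times D$ matrices $M_j(0),M_j(1)$, the function $a^\top M_1(x_{i_1})\cdots M_n(x_{i_n})\,b$ has rank at most $D^2$.*

**Proof:** Case 1 is immediate. Suppose next that $p(x)$ is determined by $x^3$ and two summaries $S_1(x^1),S_2(x^2)$, each taking at most $D$ values. Then

$$p(x)=\sum_{i,j}\mathbf 1[S_1(x^1)=i]\;\mathbf 1[S_2(x^2)=j]\;c_{ij}(x^3)$$

has rank at most $D^2$. In case 2 the summary of a part is its number of ones together with the number of ones it shares with $v$. In case 4 it is the part's contribution to $v\cdot x$.

For case 3, expand in powers of the contributions of the first two parts. For the matrix product, cut the ordering into three nearly equal intervals and sum over the matrix indices at the two cuts. □

Rank over a fixed partition is subadditive. Thus any real linear combination of polynomially many functions from cases 1–4 has polynomial rank, provided $k$ and $\|v\|_1$ are polynomially bounded in cases 3 and 4. The matrix product covers conjunction weights stored as path sums in a narrow layered graph with one layer per variable, in the spirit of Takimoto and Warmuth (2003).

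## 3. Low-Rank Hypotheses with Many Mistakes

We first treat a partition that is chosen by the reduction. The starting point is the following problem.

**LABEL COVER**
**Instance:** A bipartite multigraph $(U,W,E)$ without isolated vertices, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$.
**Value:** The largest fraction of edges $e=(u,w)$ with $\pi_e(\sigma(u))=\sigma(w)$, over labelings $\sigma$ that map $U$ to $\Sigma$ and $W$ to $\Gamma$.

An instance is *$\delta$-smooth* if, for every $u\in U$ and all distinct $a,b\in\Sigma$, a uniformly random edge $e$ at $u$ has $\pi_e(a)=\pi_e(b)$ with probability at most $\delta$. The next fact is due to Khot (2002); see also Feldman, Guruswami, Raghavendra, and Wu (2012).

**Fact 4** *For every $\delta>0$ there are alphabets with $|\Sigma|\ge|\Gamma|\ge1/\delta$ and a polynomial time reduction from SAT to $\delta$-smooth Label Cover over these alphabets. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\delta$.*

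In the $k$-fold repetition of an instance, $k$ edges are drawn uniformly and independently. One player sees and labels their endpoints in $U$, and another does the same for their endpoints in $W$. They win if all $k$ edges are satisfied. Dinur and Steurer (2014) prove the following bound. By averaging, it also holds for randomized players.

**Fact 5** *If an instance has value at most $\delta\le1$, the players win its $k$-fold repetition with probability at most $\big(2\sqrt\delta/(1+\delta)\big)^{k/2}\le(4\delta)^{k/4}$.*

We also use the theorem of Forster (2002).

**Fact 6** *Let $v_1,\dots,v_L\in\mathbb R^r$ with $L\ge r$, and suppose any $r$ of them are linearly independent. Then there is an invertible matrix $M$ such that the unit vectors $\hat v_i=Mv_i/\|Mv_i\|$ satisfy $\frac1L\sum_i\hat v_i\hat v_i^\top=I/r$.*

The label of an example will be hidden in a codeword.

**Lemma 7** *Let $m=40t$. In time $2^{O(m)}$ one can construct a code $\mathcal Z\subseteq\mathbb F_2^m$ of minimum distance greater than $4t$ and a function $F:\mathcal Z\to\{-1,1\}$ such that $E_{z\in\mathcal Z}[F(z)\theta(z)]=0$ for every real function $\theta$ that depends on at most $t$ coordinates.*

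**Proof:** By the entropy bound, Hamming balls of radius $4t$ and $t$ contain at most $2^{19t}$ and $2^{7t}$ points respectively. Start with the zero code, and repeatedly extend its span by a vector at distance greater than $4t$ from it. Since $2^{20t+19t}<2^m$, we can reach a linear code $\mathcal Z$ of dimension $20t$.

The dual code $\mathcal Z^\perp$ also has dimension $20t$, so some vector $\omega$ is at distance greater than $t$ from it. Put $F(z)=(-1)^{\omega\cdot z}$. A function of at most $t$ coordinates is a combination of characters $(-1)^{\omega'\cdot z}$ with $|\omega'|\le t$. Each of these is orthogonal to $F$ on $\mathcal Z$, because $\omega+\omega'\notin\mathcal Z^\perp$. □

A *sampler* below is a polynomial time procedure that may choose uniformly from explicit lists. Implementing these choices with fair coins causes only an exponentially small statistical error, which does not affect Section 4.

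**Theorem 8** *Fix an integer $c\ge1$. A polynomial time algorithm turns a formula $\Phi$ into a partition $X_1,X_2,X_3$ of $n$ variables and a sampler for a distribution $\mathcal D_0$ on $\{0,1\}^n\times\{-1,1\}$. Here $n$ can be made larger than any given constant, every example has at most $\log n$ zeros, and the following hold.*

*(a) If $\Phi$ is satisfiable, some monotone DNF with at most $n$ terms has error at most $n^{-c}$ under $\mathcal D_0$.*

*(b) If $\Phi$ is unsatisfiable and $1\le R\le n^c$, every hypothesis of rank at most $R$ over $X_1,X_2,X_3$ has error at least $1/(nR^3)$ under $\mathcal D_0$.*

**Proof:** We describe the distribution, prove (a) in Stage 1, and prove (b) in Stages 2–4.

**Parameters and examples.** Let

$$\eta=2^{-55-1089c},\qquad \delta=\eta^{20}/1024,$$

and apply Fact 4. Let $N=\max(|W|2^{|\Gamma|},|U|2^{|\Sigma|})$. Taking disjoint copies of the instance makes $N$ as large a constant as we need, or larger. Put

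$$t=\lfloor(\log N)/120\rfloor,\qquad m=40t,\qquad n=3mN.$$

For large $N$ we have $t\ge11$ and $2^{3m}\le n\le2^{121t}$. Therefore

$$\eta^t\le2^{-55t}\,n^{-9c}.\tag{1}$$

Each part $X_\ell$ consists of $m$ groups of $N$ variables. A group in $X_1$ has a variable for each pair $(w,g)$ with $w\in W$ and $g:\Gamma\to\mathbb F_2$. A group in $X_2$ or $X_3$ has a variable for each pair $(u,g)$ with $u\in U$ and $g:\Sigma\to\mathbb F_2$. Any remaining variables are always $1$.

For $z\in\mathbb F_2^m$ and a set $J\subseteq[m]$ of *erased* positions, *experiment $(z,J)$* does the following independently for each $i\in[m]$.

1. Choose a uniform edge $e_i=(u_i,w_i)$ and uniform functions $g^1_i:\Gamma\to\mathbb F_2$ and $g^2_i:\Sigma\to\mathbb F_2$.
2. If $i\in J$, choose $g^3_i:\Sigma\to\mathbb F_2$ uniformly. Otherwise set
$$g^3_i(a)=g^1_i(\pi_{e_i}(a))+g^2_i(a)+z_i+\nu_i(a)\qquad(a\in\Sigma),$$
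where the bits $\nu_i(a)$ are independent and equal $1$ with probability $\eta$.
3. In the $i$-th groups of $X_1,X_2,X_3$, set the variables $(w_i,g^1_i)$, $(u_i,g^2_i)$, $(u_i,g^3_i)$, respectively, to $0$. Set the other variables of these groups to $1$.

The resulting example has $3m\le\log n$ zeros. Write $e,u,w,g^1,g^2,g^3$ for the $m$-tuples of choices. Then $x^1,x^2,x^3$ encode exactly $(w,g^1)$, $(u,g^2)$, $(u,g^3)$, respectively.

Take $\mathcal Z$ and $F$ from Lemma 7. To sample from $\mathcal D_0$, choose $z$ uniformly from $\mathcal Z$ and, independently, choose $J$ uniformly among the subsets of $[m]$ of size at most $t$. Run experiment $(z,J)$ and attach the label $F(z)$. Since $m=O(\log n)$, all of this takes polynomial time.

**Stage 1: A DNF for the satisfiable case.** Let $\sigma$ satisfy every edge. Assign the bit $g(\sigma(v))$ to each variable indexed by a pair $(v,g)$. For $b=(b^1,b^2,b^3)\in(\mathbb F_2^m)^3$, let $T_b$ be the conjunction of all variables, over all $i$ and $\ell$, that lie in the $i$-th group of $X_\ell$ and have been assigned a bit different from $b^\ell_i$. An example satisfies exactly one $T_b$, namely the one for which $b$ lists the bits of its zeros.

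Let $f$ be the OR of those $T_b$ for which $b^1+b^2+b^3$ is within distance $2t$ of a codeword labeled $1$. This is a monotone DNF with at most $2^{3m}\le n$ terms.

For the term satisfied by a random example, and for every $i\notin J$,

$$b^1_i+b^2_i+b^3_i=z_i+\nu_i(\sigma(u_i)).$$

If at most $t$ of these noise bits equal $1$, then $z$ is the unique codeword within distance $2t$ of $b^1+b^2+b^3$, and $f$ is correct. The error of $f$ is thus at most $2^m\eta^t$, which is at most $n^{-c}$ by (1). This proves (a).

**Stage 2: Bounded products.** From now on the instance has value at most $\delta$. Call a function *simple* if it has the form

$$\Theta=G(e)\,A(w,g^1)\,B(u,g^2)\,C(u,g^3),$$

with all four factors taking values in $[-1,1]$. A product of simple functions is simple.

**Lemma 9** *For every simple $\Theta$ there are functions $\theta_I:\mathbb F_2^m\to\mathbb R$, one for each $I\subseteq[m]$, such that $\theta_I$ depends only on the coordinates in $I$, $|\theta_I|\le\eta^{|I|}$, and for all $z\in\mathbb F_2^m$ and all $J\subseteq[m]$,*

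$$E[\Theta\mid z,J]=\sum_{I\subseteq[m]\setminus J}\theta_I(z).$$

**Proof:** Fix $e$ and expand $A,B,C$ in Fourier series in $g^1,g^2,g^3$. The coefficients $\hat A_w(\alpha)$ are indexed by $m$-tuples of subsets of $\Gamma$. The coefficients $\hat B_u(\beta)$ and $\hat C_u(\beta)$ are indexed by $m$-tuples of subsets of $\Sigma$. In each series the squared coefficients sum to at most $1$.

Let $|\beta|=\sum_i|\beta_i|$ and $\mathrm{supp}(\beta)=\{i:\beta_i\ne\emptyset\}$. Let $\pi(\beta)$ be the tuple whose $i$-th entry consists of the elements of $\Gamma$ with an odd number of $\pi_{e_i}$-preimages in $\beta_i$. Put $\rho=1-2\eta$.

Consider a product of three characters, with indices $\alpha,\beta,\beta'$.

- An erased position $i$ contributes $1$ to its expectation if $\alpha_i,\beta_i,\beta'_i$ are all empty, and $0$ otherwise.
- Any other position contributes $\rho^{|\beta_i|}(-1)^{z_i|\beta_i|}$ if $\beta'_i=\beta_i$ and $\alpha_i=\pi(\beta)_i$, and $0$ otherwise.

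The required identity therefore holds with

$$\theta_I(z)=E_e\Big[G(e)\sum_{\mathrm{supp}(\beta)=I}\hat A_w(\pi(\beta))\,\hat B_u(\beta)\,\hat C_u(\beta)\,\rho^{|\beta|}(-1)^{\sum_{i\in I}z_i|\beta_i|}\Big].$$

By Cauchy–Schwarz,

$$\theta_I(z)^2\le E_e\sum_{\mathrm{supp}(\beta)=I}\hat A_w(\pi(\beta))^2\,\hat B_u(\beta)^2\,\rho^{2|\beta|}.\tag{2}$$

Each pair $(e,\beta)$ splits $I$ into $I_0=\{i\in I:\pi(\beta)_i=\emptyset\}$ and $I_1=I\setminus I_0$. Fix one of the $2^{|I|}$ splits, and let $S$ be its contribution to (2). Put $\kappa=(4\delta)^{1/4}/\eta=\eta^4/4$. We bound $S$ in two ways, both times using $k\rho^{2k}\le ke^{-4\eta k}\le1/\eta$.

First, if $i\in I_0$, then any fixed element of $\beta_i$ has the same image under $\pi_{e_i}$ as some other element of $\beta_i$. Given $u$, smoothness bounds the probability of this by $\delta|\beta_i|$, and the edges are independent. Since $\hat A_w^2\le1$,

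$$S\le E_u\sum_{\mathrm{supp}(\beta)=I}\hat B_u(\beta)^2\prod_{i\in I_0}\delta|\beta_i|\rho^{2|\beta_i|}\le(\delta/\eta)^{|I_0|}\le\kappa^{|I_0|}.$$

Second, consider the repeated game on the edges $e_i$ with $i\in I_1$, and let the players draw the other edges using shared randomness. The first player picks $\beta$ with probability $\hat B_u(\beta)^2$ and answers with an independent uniform element of each $\beta_i$. The second picks $\alpha$ with probability $\hat A_w(\alpha)^2$ and does likewise. With any leftover probability, or when a set is empty, they answer arbitrarily.

Suppose that $(e,\beta)$ induces our split and that $\alpha=\pi(\beta)$. For $i\in I_1$, the set $\alpha_i$ is nonempty and each of its elements has a preimage in $\beta_i$. The players then win with probability at least

$$\prod_{i\in I_1}\frac1{|\beta_i|}\ \ge\ \eta^{|I_1|}\rho^{2|\beta|}.$$

Their overall winning probability is therefore at least $\eta^{|I_1|}S$, and Fact 5 gives $S\le\kappa^{|I_1|}$.

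One of $I_0,I_1$ has at least $|I|/2$ elements. Summing over the splits gives $\theta_I(z)^2\le2^{|I|}\kappa^{|I|/2}=\eta^{2|I|}$. □

**Stage 3: Normalizing the hypothesis.** Let $p$ have rank at most $R\le n^c$ over $X_1,X_2,X_3$, and put $r=R+1$. Adding a small positive constant to $p$ preserves its predictions and makes it nonzero everywhere. We can then write

$$p=\sum_{j=1}^r a_j(w,g^1)\,b_j(u,g^2)\,c_j(u,g^3).$$

Regard $a,b,c$ as functions with values in $\mathbb R^r$. Their domains are finite, so a small perturbation puts the values of each in general position without changing any sign of $p$.

For each fixed $w$, apply Fact 6 to the vectors $a(w,g^1)$. This is allowed because their number is $2^{m|\Gamma|}\ge\eta^{-t}\ge r$. We obtain unit vectors $A(w,g^1)$ with

$$E_{g^1}\big[A(w,g^1)A(w,g^1)^\top\big]=I/r,$$

such that $a(w,g^1)$ is a positive multiple of $M_w^{-1}A(w,g^1)$. Do the same for $b$ and for $c$, separately for each $u$, to obtain $B$ and $C$.

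At every point, $p$ is now a positive multiple of

$$\tilde p=\sum_{i,j,k=1}^rG_{ijk}(e)\,A_i(w,g^1)\,B_j(u,g^2)\,C_k(u,g^3),$$

where the array $G(e)$ is determined by the three matrices. This array is nonzero because $p$ is, so we may scale it to have $\sum_{i,j,k}G_{ijk}(e)^2=1$ for every $e$.

The function $\tilde p$ has the same sign as $p$, and it has three further properties.

- By Cauchy–Schwarz, $|\tilde p|\le1$.
- It is a sum of $r^3$ simple functions, so $\tilde p^{\,2}$ is a sum of $r^6$ simple functions.
- When all positions are erased, $g^1,g^2,g^3$ are uniform and independent given $e$. Hence
$$E\big[\tilde p^{\,2}\mid z,[m]\big]=r^{-3}.\tag{3}$$

**Stage 4: Comparing correlation with magnitude.** Let $\Delta=2^mr^6\eta^t$. From (1), $r\le2n^c$ and $t\ge11$ we get

$$\Delta\le2^{9-15t}r^{-3}\le2^{-14t-2}r^{-3}.\tag{4}$$

Apply Lemma 9 to the summands of $\tilde p$, multiply by $F(z)$, and average over $z$ and $J$. The terms with $|I|\le t$ vanish by Lemma 7. The remaining terms give

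$$\big|E_{\mathcal D_0}[F(z)\,\tilde p]\big|\le r^3\,2^m\eta^t\le\Delta.\tag{5}$$

Next we bound $E_{\mathcal D_0}[\tilde p^{\,2}]$ from below. Fix $z$ and let $\varphi(J)=E[\tilde p^{\,2}\mid z,J]\ge0$. By Lemma 9 there are numbers $\tau_I$ with $|\tau_I|\le r^6\eta^{|I|}$ such that $\varphi(J)=\sum_{I\cap J=\emptyset}\tau_I$. Let $\varphi_0(J)$ be the part of this sum with $|I|\le t$. Then $|\varphi-\varphi_0|\le\Delta$, and by (3),

$$\varphi_0([m])=\tau_\emptyset=\varphi([m])=r^{-3}.$$

The function $\varphi_0$ is a multilinear polynomial of degree at most $t$ in the indicator vector of $J$. Its value at $[m]$ is the sum of its coefficients, so Möbius inversion gives

$$r^{-3}=\sum_{|K|\le t}\ \sum_{J\subseteq K}(-1)^{|K\setminus J|}\varphi_0(J).$$

Let $V\le2^{7t}$ be the number of subsets of $[m]$ of size at most $t$. The right side is at most

$$V\sum_{|J|\le t}|\varphi_0(J)|=V^2\,E_J|\varphi_0(J)|,$$

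where $J$ is distributed as in $\mathcal D_0$. Using $\varphi\ge|\varphi_0|-\Delta$ and averaging over $z$, we obtain

$$E_{\mathcal D_0}[\tilde p^{\,2}]\ge2^{-14t}r^{-3}-\Delta.\tag{6}$$

Finally, $|\tilde p|-F(z)\tilde p$ is zero when the prediction is correct and is at most $2$ otherwise. Since $|\tilde p|\ge\tilde p^{\,2}$, inequalities (4), (5) and (6) yield

$$2\Pr_{\mathcal D_0}[p\text{ errs}]\ \ge\ 2^{-14t}r^{-3}-2\Delta\ \ge\ 2^{-14t-1}r^{-3}.$$

As $r\le2R$, the error is at least $2^{-14t-5}R^{-3}\ge1/(nR^3)$. □ (Theorem 8)

### 3.1 Letting the Learner Choose the Partition

To handle all balanced partitions at once, we give each variable many copies and let each example specify one of several ways of grouping the copies.

**Theorem 10** *Fix an integer $c\ge1$ and $0<\gamma\le1$. A polynomial time algorithm turns a formula $\Phi$ into a sampler for a distribution $\mathcal D$ on $\{0,1\}^n\times\{-1,1\}$, where $n$ can be made larger than any given constant, such that the following hold.*

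*(a) If $\Phi$ is satisfiable, some monotone DNF with at most $n^\gamma$ terms has error at most $n^{-c}$ under $\mathcal D$.*

*(b) If $\Phi$ is unsatisfiable and $1\le R\le n^c$, every hypothesis of rank at most $R$ has error at least $n^{-\gamma}R^{-3}$ under $\mathcal D$.*

**Proof:** Let $d=\lceil7/\gamma\rceil$. Apply Theorem 8 with the constant $c(d+1)$, and let $n_0$ be the resulting number of variables, which we take to be large. Choose a prime $q\in[n_0,2n_0]$ and identify these old variables with distinct elements of $\mathbb F_q$. Let $L=100q$, and fix pairwise linearly independent linear forms $\lambda_1,\dots,\lambda_L$ on $\mathbb F_q^d$.

The new variables are $y_v$ for $v\in\mathbb F_q^d$, together with selectors $y'_1,\dots,y'_L$. Their number $n=q^d+L$ satisfies $n_0^d\le n\le n_0^{d+1}$. In particular $n^\gamma\ge n_0^7$ and $n^c\le n_0^{c(d+1)}$.

To sample from $\mathcal D$, draw a labeled example $x$ from $\mathcal D_0$ and a uniform $k\in[L]$. Set $y'_k=0$. For each old variable $j$ with $x_j=0$, choose $v$ uniformly from the hyperplane $\lambda_k^{-1}(j)$ and set $y_v=0$. Set all other variables to $1$ and keep the label.

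For (a), let $f$ be the DNF from Theorem 8. Take the OR, over all $k\in[L]$ and all terms $T$ of $f$, of

$$\bigwedge_{k'\ne k}y'_{k'}\ \wedge\bigwedge_{v:\ \lambda_k(v)\in T}y_v .$$

On an example generated from $x$, this formula equals $f(x)$. It has at most $Ln_0\le n^\gamma$ terms.

For (b), let $p$ have rank at most $R$ over a partition $P_1,P_2,P_3$ with parts of size at least $n/4$. Let $\mu_\ell$ be the fraction of the variables $y_v$ that lie in $P_\ell$. Then $\mu_\ell\ge1/4-L/q^d\ge1/5$. Let $\mu_{\ell,k}(j)$ be the same fraction within the hyperplane $\lambda_k^{-1}(j)$.

For uniform $v$, the values $\lambda_k(v)$ are uniform and pairwise independent. Hence the spaces of mean-zero functions of $\lambda_k(v)$, for $k=1,\dots,L$, are mutually orthogonal. The projection of the indicator of $P_\ell$ on the $k$-th space is $\mu_{\ell,k}(\lambda_k(v))-\mu_\ell$. Bessel's inequality gives

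$$\sum_{k=1}^L\sum_{\ell=1}^3\frac1q\sum_{j\in\mathbb F_q}\big(\mu_{\ell,k}(j)-\mu_\ell\big)^2\le\sum_{\ell=1}^3\mu_\ell=1.$$

Thus for some $k$ every squared deviation is at most $q/L=1/100$. Fix this $k$, so that $\mu_{\ell,k}(j)\ge1/10$ for all $\ell$ and $j$.

For each $\ell$ and each old variable $j\in X_\ell$, independently choose $\iota(j)$ uniformly among the $v\in\lambda_k^{-1}(j)$ with $y_v\in P_\ell$. Let $y^\iota(x)$ be the example with $y_{\iota(j)}=x_j$ for all $j$, with $y'_k=0$, and with ones elsewhere. For every $\iota$, the function $x\mapsto p(y^\iota(x))$ has rank at most $R$ over $X_1,X_2,X_3$. Its error under $\mathcal D_0$ is therefore at least $1/(n_0R^3)$.

Given $x$, consider the event that the sampler chooses our $k$ and places each zero from $X_\ell$ inside $P_\ell$, for all $\ell$. This event has probability at least $L^{-1}10^{-\log n_0}\ge L^{-1}n_0^{-4}$. Conditioned on it, the output is distributed as $y^\iota(x)$ for random $\iota$. So the error of $p$ under $\mathcal D$ is at least

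$$\frac1{Ln_0^5R^3}\ \ge\ \frac1{n_0^7R^3}\ \ge\ n^{-\gamma}R^{-3}.\qquad\square$$

## 4. Computational Hardness of Low-Rank Learning

Counting the mistakes of a low-rank learner on random examples distinguishes the two cases of Theorem 10. We use the fact that NP ⊆ BPP implies NP = RP (Ko, 1982).

**Theorem 11** *Fix $0<\gamma\le1$. If there is a low-rank learner for monotone DNF with at most $n^\gamma$ terms, then NP = RP.*

**Proof:** Run the learner with $s=\lfloor n^\gamma\rfloor$, and let $M_0$ be its mistake bound. Choose an integer $k$ such that, for large $n$, we have $M_0\le n^k$ and the rank is at most $n^k$ whenever at most $M_0$ mistakes have been made.

Given $\Phi$, apply Theorem 10 with $c=4k+3$. Give the learner $n^{4k+2}$ independent examples from $\mathcal D$, and accept if it makes at most $M_0$ mistakes. This takes polynomial time.

If $\Phi$ is satisfiable, then with probability at least $1-1/n$ all labels agree with the DNF of part (a). We accept with probability at least $2/3-1/n$.

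Suppose $\Phi$ is unsatisfiable. Until mistake number $M_0+1$ occurs, part (b) shows that each trial is a mistake with conditional probability at least $n^{-3k-1}$. On an unending stream, the expected number of trials up to that mistake is thus at most $(n^k+1)n^{3k+1}$. By Markov's inequality we accept with probability at most $2/n$. Hence SAT is in BPP. □

### 4.1 A Consequence for the PAC Model

In the PAC model the hypothesis may grow as the permitted error $\epsilon$ shrinks. Theorem 10 rules out slow growth, including any polylogarithmic dependence on $1/\epsilon$.

**Theorem 12** *Fix $0\le\alpha<1/3$. Suppose an algorithm PAC learns $s$-term monotone DNF in time $\mathrm{poly}(n,s,1/\epsilon)$ and always outputs a circuit that agrees with a hypothesis of rank at most $\mathrm{poly}(n,s)\,\epsilon^{-\alpha}$. Then NP = RP.*

**Proof:** Take $s=n$, so that the rank is at most $n^k\epsilon^{-\alpha}$ for some $k$. Choose an integer $a\ge(3k+2)/(1-3\alpha)$ and set $\epsilon=n^{-a}$. Apply Theorem 10 with $\gamma=1$ and with $c\ge k+a$ so large that the algorithm draws at most $n^{c-1}$ examples. Run the algorithm on $\mathcal D$.

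If $\Phi$ is satisfiable, then with probability at least $2/3-1/n$ the output has error at most $\epsilon+n^{-c}\le2\epsilon$. Otherwise its error is at least $n^{-1-3k-3a\alpha}\ge n\epsilon$. A fresh sample of polynomial size distinguishes these cases. □

### 4.2 Necessity of the Assumption

The converse combines Littlestone's (1988) analysis of Winnow with sampling. Bshouty, Cleve, Gavaldà, Kannan, and Tamon (1996) used an NP oracle to sample hypotheses for exact learning, and Chawla, Li, and Scott (2004) studied Monte Carlo simulations of Winnow. We follow these ideas.

We need the theorem of Jerrum, Valiant, and Vazirani (1986) on almost uniform generation. It states that, with an NP oracle, a witness of a polynomial time relation can be sampled within variation distance $\xi$ of uniform, in probabilistic time polynomial in the input length and $1/\xi$.

**Theorem 13** *If NP = RP, there is a low-rank learner for $s$-term DNF, monotone or not, that makes at most $17sn$ mistakes with probability at least $2/3$. Its hypotheses are thresholds of $O(s^2n)$ conjunctions.*

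**Proof:** We may assume $1\le s\le2^n$. Give weight $1$ to each of the $4^n$ sets of literals, viewed as conjunctions. Contradictory sets are included, so the target can be written with at least one term. After a false negative on $x$, double the weights of the conjunctions that $x$ satisfies. After a false positive, halve them. Let $P(x)$ be the fraction of the total weight on conjunctions satisfied by $x$.

Put $\theta=1/(3s)$. At the start and after each mistake, draw $O(s^2n)$ conjunctions independently from a distribution within variation distance $\theta/4$ of the normalized weights. Predict $1$ when at least a $\theta$ fraction of them hold. By Hoeffding's inequality and a union bound, with probability at least $2/3$ each of the first $17sn+1$ samples estimates $P(x)$ within $\theta/2$ for every $x$.

In that event, a false negative has $P(x)\le3\theta/2$ and multiplies the total weight by at most $e^{1/(2s)}$. A false positive has $P(x)\ge\theta/2$ and multiplies it by at most $e^{-1/(12s)}$. No target term is ever halved, and each false negative doubles at least one of them. After $a$ false negatives and $b$ false positives, with $a+b\le17sn+1$, we therefore have

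$$2^{a/s}\le4^n\,e^{a/(2s)-b/(12s)}.$$

Since $\ln2-1/2>1/12$, this gives $a+b\le12sn\ln4<17sn$.

It remains to draw the samples. After $M$ mistakes, let $w_T$ be the weight of $T$. Then $2^Mw_T$ is a positive integer, at most $4^M$, that can be computed in polynomial time from the list of mistakes. A uniform pair $(T,i)$ with $1\le i\le2^Mw_T$ has the desired distribution on $T$. Such pairs can be sampled almost uniformly with an NP oracle. If NP = RP, the oracle can be replaced by a randomized algorithm with exponentially small error. □

With unlimited time this algorithm needs no assumption. The obstacle in Theorem 11 is therefore entirely computational.

## 5. Conclusion

The tradeoff that Khardon et al. (2005) observed between Perceptron and Winnow extends to every algorithm whose hypotheses have polynomial rank. Such hypotheses can represent DNF and can converge as fast as Winnow, but a polynomial time algorithm can achieve polynomial convergence with them exactly when NP = RP. Changing the update rule, the support vectors or the permutation-invariant kernel does not avoid this conclusion.

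Three questions remain open.

- Theorem 12 does not cover PAC learners whose rank is an arbitrary polynomial in $1/\epsilon$. That would follow if $R^{-3}$ could be replaced by $R^{-o(1)}$ in Theorem 10. This may be difficult, since comparably robust sign-rank bounds for explicit matrices imply lower bounds for depth-two threshold circuits (Alman & Williams, 2017).
- We do not cover threshold networks with unrestricted weights in both layers.
- Our targets have $n^\gamma$ terms, while any constant number of terms can be learned with polynomials of constant degree. We do not know whether NP-hardness begins as soon as the number of terms is unbounded.
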